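\documentclass[11pt]{amsart}
\usepackage[text={420pt,660pt},centering]{geometry}
\usepackage{amssymb,mathrsfs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\bE}{\mathbf E}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\sS}{\mathscr S}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\one}{\mathbf 1}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[Spread of disorder chaos]{On the spread of disorder chaos in non-convex Ising spin glasses with pair interactions and no field}
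\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study spin glasses with $\pm1$ spins, Gaussian pair interactions and no external field, at inverse temperature $\beta\in[1,\infty]$, without any convexity assumption. In a connected multi-species model with a fixed number of species, each of size of order $n$, resampling any deterministic set of $Kn$ couplings brings the mean square overlap of every species down to $CK^{-c}$. For ground states, the overlaps vanish if and only if $K\to\infty$. In particular, adding a diverging number of spins to one species rearranges all the others. For species placed on a torus with nearest-neighbour interactions, we prove a local version whose constants do not depend on the volume. On an arbitrary $d$-regular graph with couplings of variance $1/d$, noise of strength $t$ on every coupling reduces the mean bond overlap to $C(td)^{-1/225}$, again uniformly in the volume. This covers the Edwards--Anderson model in high dimension.
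\end{abstract}

\maketitle

\section{Introduction}

The free energy of a multi-species spin glass depends tamely on the species proportions. In~\cite{Chen}, where the critical point representation of~\cite{CM} is extended to non-convex multi-species models, a basic estimate says that adding $M$ spins to a system of size $N$ moves the free energy per spin by $O(M/N)$. We ask what such a change does to the Gibbs measure and to the ground state. For connected models with $\pm1$ spins, pair interactions and no field, we show that both are rearranged completely once $M$ is large, however large $N$ may be. The new spins may all belong to one species.

Formulas for the limit free energy do not answer this question, for two reasons. First, the perturbation has variance of order $M$, which is invisible in that limit. Second, it need not touch most of the species. In a deep Boltzmann machine, spins added to the first layer interact only with the second, and one has to show that the effect reaches the last.

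Our estimates hold at finite size, and the main one needs no symmetry between sites. As a result, they also apply to models of large but finite range, uniformly in the volume.

\subsection{Setting}

\subsubsection{Weights, Hamiltonian, and Gibbs measure}
Let $V$ be a finite set of sites and let $w=(w_{ij})$ be a symmetric matrix with nonnegative entries and zero diagonal. An \emph{edge} is a pair $e=\{i,j\}$ with $w_e=w_{ij}>0$. For $\sigma\in\{-1,1\}^V$ and $A\subseteq V$, write $\sigma_A=\prod_{i\in A}\sigma_i$. Given independent standard Gaussian couplings $g=(g_e)$ and a set $E$ of edges, put
\[
H_E(\sigma)=\sum_{e\in E}\sqrt{w_e}\,g_e\sigma_e,\qquad w(E)=\sum_{e\in E}w_e .
\]
The Hamiltonian $H$ is this sum over all edges. For $\beta\in[1,\infty)$, let
\[
F(g)=\frac1\beta\log\sum_\sigma e^{\beta H(\sigma)},
\]
and let $\la\cdot\ra$ be the Gibbs measure proportional to $e^{\beta H}$. For $\beta=\infty$, we set $F=\max H$ and take the uniform measure on the maximizers. A fixed $\beta<1$ can be absorbed into $w$.

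For $\Lambda\ge1$ and $d>0$, we say that $w$ is \emph{$(\Lambda,d)$-regular on} $U\subseteq V$ if
\begin{equation}\label{e.reg}
\Lambda^{-1}\le\sum_{j\in U}w_{ij}\le\Lambda\quad\text{and}\quad \max_{j\in U}w_{ij}\le\frac1d,\qquad\forall i\in U.
\end{equation}

\subsubsection{Noise}
A \emph{noise profile} is a family $t=(t_e)$ of numbers in $[0,1]$. With $g^0,\hat g^1,\hat g^2$ independent copies of $g$, set
\[
g^a_e=\sqrt{1-t_e}\,g^0_e+\sqrt{t_e}\,\hat g^a_e,\qquad a\in\{1,2\}.
\]
Under $\la\cdot\ra_t$, the configurations $\sigma$ and $\sigma'$ are drawn independently from the Gibbs measures of $g^1$ and $g^2$. We write
\[
Q_A(t)=\E\la\sigma_A\sigma'_A\ra_t .
\]
The profile $t=\one_E$ resamples the couplings in $E$ and keeps the others. In this case we write $\la\cdot\ra_E$.

\subsubsection{Species and overlaps}
Let $n\ge2$. A \emph{multi-species model with parameters} $(\Lambda,n)$ consists of a partition $(I_s)_{s\in\sS}$ of $V$ with $n\le|I_s|\le\Lambda n$, and of the weights
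\[
w_{ij}=\Delta^2_{ss'}/n,\qquad i\in I_s,\ j\in I_{s'},\ i\ne j.
\]
Here $\Delta^2$ is symmetric with entries in $\{0\}\cup[\Lambda^{-1},\Lambda]$, and each row has between $1$ and $\Lambda$ nonzero entries. We write $s\sim s'$ if $\Delta^2_{ss'}>0$, and call the model \emph{connected} if this graph on $\sS$ is connected. The matrix $\Delta^2$ need not be positive semi-definite, so the bipartite model and deep Boltzmann machines are included. The overlap of the species $s$ is
\[
R_s=R_s(\sigma,\sigma')=\frac1{|I_s|}\sum_{i\in I_s}\sigma_i\sigma'_i .
\]

\subsection{Main results}

The first result says that only the number of resampled couplings matters, and not their location.

\begin{theorem}[Chaos from an arbitrary set of couplings]\label{t.main}
Consider a connected multi-species model with parameters $(\Lambda,n)$ and let $\beta\in[1,\infty]$. There are $C,c>0$, depending only on $\Lambda$ and $|\sS|$, such that for every deterministic nonempty set $E$ of edges, with $K=|E|/n$, and for every $s\in\sS$,
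\begin{equation}\label{e.main}
\E\la R_s^2\ra_\emptyset-C\sqrt K\le\E\la R_s^2\ra_E\le CK^{-c}.
\end{equation}
If $\beta=\infty$, then $\E\la R_s^2\ra_\emptyset=1$ and
\begin{equation}\label{e.lower}
\E\la R_s^2\ra_E\ge\exp\big(-C(1+K)^2\big).
\end{equation}
\end{theorem}

There are of order $n^2$ couplings. By the theorem, the two ground states are asymptotically orthogonal in one species if and only if they are so in all species, and this happens exactly when $|E|/n\to\infty$.

\begin{corollary}[Size dependence and low-lying states]\label{c.size}
In the setting of Theorem~\ref{t.main}, the following holds.
\begin{enumerate}
\item Let $B\subseteq V$ be nonempty. Let $\tau\in[-1,1]^V$ be a function of the couplings that do not meet $B$ and of independent randomness. Then $\E\la R_s(\sigma,\tau)^2\ra\le C|B|^{-c}$ for every $s$.
\item Let $\varepsilon\in(0,\frac12]$, let $n\ge\varepsilon^{-C}$, and let $\sigma$ be a ground state. With probability at least $1-\varepsilon$, there is $\sigma'$ with $\max_s|R_s(\sigma,\sigma')|\le\varepsilon$ and $H(\sigma')\ge H(\sigma)-\varepsilon^{-C}$.
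\end{enumerate}
\end{corollary}

In the first part, $\tau$ can be a Gibbs sample or a ground state of the system before the spins in $B$ were added. In the second, the energy gap does not grow with $n$.

The next result concerns a model of finite range, in which $n$ can stay fixed while the volume tends to infinity.

\begin{theorem}[Local chaos in finite dimensions]\label{t.lattice}
Let $D\ge1$, $\ell\ge3$ and $\sS=(\Z/\ell\Z)^D$. Suppose that $|I_s|=n\ge2$ for every $s$. Let $\Delta^2_{ss'}$ equal $1$ for nearest neighbours, a fixed value in $\{0,1\}$ for $s=s'$, and $0$ otherwise. There are $C,c>0$ depending only on $D$ such that, if a deterministic set $E$ contains at least $Kn>0$ edges meeting $I_0$, then for all $\beta\in[1,\infty]$ and $s\in\sS$,
\[
\E\la R_s^2\ra_E\le CK^{-c\,12^{-|s|}},
\]
where $|s|$ is the graph distance from $s$ to $0$.
\end{theorem}

Thus, resampling the couplings of $M$ spins in one block rearranges all blocks up to a distance of order $\log\log M$. The last result needs no species.

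\begin{theorem}[Bond chaos on arbitrary graphs]\label{t.graph}
Let $w$ be $(\Lambda,d)$-regular on $V$ and let $\beta\in[1,\infty]$. There is $C$ depending only on $\Lambda$ such that, for every constant profile $t\in(0,1]$,
\[
\frac1{|V|}\sum_ew_e\,\E\la\sigma_e\sigma'_e\ra_t\le C(td)^{-1/225}.
\]
\end{theorem}

This applies to the Edwards--Anderson model on $(\Z/\ell\Z)^D$, with $w_e=1/(2D)$ and $d=2D$, uniformly in $\ell\ge3$. The scale $t\asymp1/d$ cannot be lowered in this generality, as Lemma~\ref{l.stab} shows for ground states on the complete graph.

The exponents are not optimized. We do not treat external fields or interactions of higher order, and Theorem~\ref{t.lattice} says nothing about chaos at unbounded distance for fixed $n$.

\subsection{Related works}

The Hamilton--Jacobi approach to non-convex models goes back to~\cite{Mourrat}. After~\cite{CM,Chen}, the existence of the limit free energy was proved in~\cite{Ho}, and the limit was identified in~\cite{CIM,BM,BCHIM}. We take two tools from this line of work. One is the concavity of the free energy in the covariance, proved in~\cite{BCHIM} and quoted in Proposition~\ref{p.concave}. The other is the use of the Brascamp--Lieb inequality conditionally on a sampled configuration, which comes from Aronow and Lopatto~\cite{AL} and was developed in~\cite{Ho,BM,BCHIM}. Proposition~\ref{p.hj} adapts it to arbitrary weights, with a bound that is uniform in $\beta$. The tangent plane argument in Lemma~\ref{l.near} follows~\cite{BCHIM}.

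Disorder chaos in the Sherrington--Kirkpatrick (SK) model was proved by Chatterjee~\cite{Cha09}. For ground states, with noise of fixed strength, it was proved in~\cite{CHL,Eldan}. A bound on $\Var F$ gives chaos for noise $t\gg\Var F/N$ on all couplings, and strong variance bounds for the SK model are in~\cite{AL,OAI}. Since the variance diverges at low temperature, this route does not reach $t\asymp1/N$. For stability at $t=o(1/N)$ and positive temperature, see~\cite{EMS}; for chaos in temperature, see~\cite{AL2}. The analogue of Theorem~\ref{t.main} fails for spherical spins, because the top eigenvector of a Wigner matrix survives the resampling of $o(N^{5/3})$ random entries~\cite{BLZ}.

Newman and Stein~\cite{NS} proved that low-temperature correlations in the SK model do not converge as the size grows. Corollary~\ref{c.size} quantifies how quickly they are forgotten. For short-range models, chaos of the site overlap is proved in~\cite{Cha23,CKS}, while the bond overlap stays bounded below at bounded degree~\cite{Cha09}; see also~\cite{ANS}. Theorem~\ref{t.graph} shows that the bond overlap is small at large degree. We know of no earlier result in which resampling near one species is shown to cause chaos in the others.

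\subsection{Outline of the paper}

Section~\ref{s.noise} contains two Gaussian estimates. In Section~\ref{s.enriched}, we add a hierarchical field with variance of order $1/d$ per site. It is weak enough to be removed at a cost of order $1/d$ per site, yet strong enough to enforce the Hamilton--Jacobi equation approximately. In Section~\ref{s.critical}, we deduce that the overlap at the lowest levels of the hierarchy is small. This gives the main estimate, Proposition~\ref{p.key}, and Theorem~\ref{t.graph}. In Section~\ref{s.species}, we show that chaos passes from a species to its neighbours, and prove the remaining results.

\section{Gaussian noise and two estimates}\label{s.noise}

We assume $\beta<\infty$ unless stated otherwise. No constant depends on $\beta$, and $Q_A(t)$ is continuous at $\beta=\infty$, so our bounds on overlaps extend to that case.

Let $T_tf(g^0)=\E[f(g^1)\mid g^0]$. If $\hat f(\alpha)$ are the coefficients of $f$ in the orthonormal Hermite basis, then
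\begin{equation}\label{e.hermite}
\|T_tf\|_2^2=\sum_\alpha\hat f(\alpha)^2\prod_e(1-t_e)^{\alpha_e}.
\end{equation}
Since $Q_A(t)=\|T_t\la\sigma_A\ra\|_2^2$, it is nonnegative and decreasing in each $t_e$. So is $\E\la R_s^2\ra_t$, which is an average of such terms.

Set $b_A=\beta\,\E(1-\la\sigma_A\ra^2)$. For two replicas with the same couplings, we have $b_{ij}=\beta\,\E\la|\sigma_i\sigma_i'-\sigma_j\sigma_j'|\ra$. Hence $(i,j)\mapsto b_{ij}$, with $b_{ii}=0$, satisfies the triangle inequality. If the edges of $E$ cover $v(E)$ sites, then integration by parts and the Gaussian maximal inequality give
\begin{equation}\label{e.energy}
\sum_{e\in E}w_eb_e=\E\la H_E\ra\le\E\max H_E\le\sqrt{2v(E)w(E)}.
\end{equation}

\begin{lemma}[Stability]\label{l.stab}
Let $\eta\in[0,1]$. Suppose that $t'=t$ outside $E$, and that $(1-\eta)(1-t_e)\le1-t'_e\le1-t_e$ on $E$. Then
\[
0\le Q_A(t)-Q_A(t')\le\frac\pi2\Big(\eta\,b_A\sum_{e\in E}w_eb_e\Big)^{1/2}.
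\]
\end{lemma}

\begin{proof}
Let $\tilde g$ be an independent copy of $g$. Let $g(\theta)$ equal $g\cos\theta+\tilde g\sin\theta$ on $E$, and $g$ elsewhere. Put $f=\la\sigma_A\ra$ and $\theta_0=\arccos(1-\eta)\le\frac\pi2\sqrt\eta$. By~\eqref{e.hermite},
\[
Q_A(t)-Q_A(t')\le Q_A(0)-Q_A(\eta\one_E)=\tfrac12\E\big(f(g)-f(g(\theta_0))\big)^2\le\E|f(g)-f(g(\theta_0))|.
\]
The derivative of $f(g(\theta))$ is $\beta$ times the Gibbs covariance of $\sigma_A$ and $\sum_{e\in E}\sqrt{w_e}\,\dot g_e(\theta)\sigma_e$. The variables $\dot g_e(\theta)$ are standard Gaussian and independent of $g(\theta)$. By the Cauchy--Schwarz inequality, the mean absolute value of the derivative is at most $(b_A\sum_Ew_eb_e)^{1/2}$.
\end{proof}

\begin{lemma}[Exponential moments control the overlap]\label{l.exp}
For every $m>0$ and every profile $t$,
\[
\frac1m\E\log\E\big[e^{mF(g^1)}\mid g^0\big]\ge\E F+\frac m2\sum_ew_et_eQ_e(t).
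\]
\end{lemma}

\begin{proof}
Let $\varphi$ be convex and Lipschitz, let $B$ be a Brownian motion, and set $u_r=m\E[\nabla\varphi(B_1)\mid B_r]$. The variational formula of~\cite{BD}, the tangent plane inequality and the Clark--Ocone formula give
\[
\log\E e^{m\varphi(B_1)}\ge\E\Big[m\varphi\Big(B_1+\int_0^1u_r\,dr\Big)-\frac12\int_0^1|u_r|^2dr\Big]\ge m\E\varphi+\frac{m^2}2\Var\varphi .
\]
This inequality also follows from~\cite{WKChen}. We apply it to $F(g^1)$ as a function of $\hat g^1$. Since $\partial_eF=\sqrt{w_e}\la\sigma_e\ra$, differentiating~\eqref{e.hermite} along $r\mapsto rt$ gives
\[
\E\Var(F(g^1)\mid g^0)=\sum_ew_et_e\int_0^1Q_e(rt)\,dr\ge\sum_ew_et_eQ_e(t).\qedhere
\]
\end{proof}

\section{Analytic properties of the enriched free energy}\label{s.enriched}

\subsection{Derivatives and concavity}

Fix levels $0=m_0<m_1<\dots<m_{\kappa+1}=\beta$ and put $\mu_k=m_{k+1}-m_k$. Given variances $a_{k,A}\ge0$ and independent standard Gaussian variables $z=(z_{k,A})$, for $0\le k\le\kappa$ and $A\subseteq V$, let
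\[
X_k(\sigma)=\sum_A\sqrt{a_{k,A}}\,z_{k,A}\sigma_A,\qquad X=\sum_kX_k .
\]
Writing $\E_k$ for the integral over the variables of level $k$, define
\[
F_\kappa=\frac1\beta\log\sum_\sigma e^{\beta X(\sigma)},\qquad F_{k-1}=\frac1{m_k}\log\E_ke^{m_kF_k},\qquad\Psi(a)=\E F_0 .
\]
Let $\bE$ be the expectation under the law of $(z,\sigma)$ whose density, with respect to the Gaussian and counting measures, is
\begin{equation}\label{e.density}
e^{\beta(X(\sigma)-F_\kappa)}\prod_{k=1}^\kappa e^{m_k(F_k-F_{k-1})}=\exp\Big(\beta X(\sigma)-\sum_{k=0}^\kappa\mu_kF_k\Big).
\end{equation}
The variables of level $0$ remain standard Gaussian under this law. Variances and covariances in this section refer to it. Let $\cF_k$ be generated by the variables of levels at most $k$.

Add a term $x\cdot\phi(\sigma)$ to $X$, with $\phi$ vector-valued. By H\"older's inequality, each $F_k$ is jointly convex in $(z,x)$. Backward induction on $k$ gives, at $x=0$,
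\begin{equation}\label{e.hess}
\nabla_xF_k=\bE[\phi\mid\cF_k],\qquad\nabla_x^2F_k=m_k\Cov(\phi\mid\cF_k)+\sum_{l\ge k}\mu_l\,\bE\big[\Cov(\phi\mid\cF_l)\mid\cF_k\big].
\end{equation}
Set $\rho_{k,A}=\bE\big(\bE[\sigma_A\mid\cF_k]^2\big)$, which increases with $k$. By~\eqref{e.hess} and integration by parts, $\Psi$ is $C^1$ up to the boundary of the orthant, and
\begin{equation}\label{e.der}
2\frac{\partial\Psi}{\partial a_{k,A}}=m_k+\sum_{l\ge k}\mu_l(1-\rho_{l,A})=\beta-\sum_{l\ge k}\mu_l\rho_{l,A}.
\end{equation}

\begin{proposition}[Concavity, after~\cite{BCHIM}]\label{p.concave}
The function $a\mapsto\Psi(a)$ is concave.
\end{proposition}

\begin{proof}
We use~\cite[Proposition~5.5]{BCHIM}. It states that, if a group acts transitively on a finite set $\mathcal I$ and $(Y_i)_{i\in\mathcal I}$ is a centered Gaussian vector, then $\E\log\sum_ie^{Y_i}$ is a concave function of the covariance of $Y$ on the set of invariant covariance matrices.

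Consider the $\nu$-ary tree of depth $\kappa$. Attach $X_0$ to the root. To each vertex of depth $k\ge1$, attach an independent copy of $X_k$ and an independent centered Gaussian variable of variance $2m_k^{-2}\log\nu$. For a leaf $\alpha$, let $X^\alpha(\sigma)$ and $y^\alpha$ be the respective sums along its branch. The covariance of $\beta(X^\alpha(\sigma)+y^\alpha)$ is affine in $a$. It is invariant under tree automorphisms and sign changes of spins, which act transitively on the pairs $(\alpha,\sigma)$. Hence
\[
a\mapsto\frac1\beta\E\log\sum_\alpha v_\alpha\sum_\sigma e^{\beta X^\alpha(\sigma)},\qquad v_\alpha=\frac{e^{\beta y^\alpha}}{\sum_{\alpha'}e^{\beta y^{\alpha'}}},
\]
is concave. The $v_\alpha$ are the Gibbs weights of a generalized random energy model. As $\nu\to\infty$, they converge in law, after reordering, to the Ruelle cascade with parameters $(m_k/\beta)_{1\le k\le\kappa}$; see~\cite{BK}. They are independent of the $X^\alpha$, so Jensen's inequality bounds the exponential moments of the logarithm, of either sign, uniformly in $\nu$. The function above therefore converges to its analogue for the cascade, which is $\Psi$ by~\cite[Theorem~2.9]{Pan}.
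\end{proof}

\subsection{A weak field and its cost}\label{s.field}

Until the end of Section~\ref{s.critical}, $w$ is $(\Lambda,d)$-regular on $U$, we write $N=|U|$, and constants depend only on $\Lambda$. Let $E_U$ be the set of edges inside $U$, and $\partial U$ the set of edges with exactly one end in $U$. Vectors are indexed by $U$, and the matrix $w$ is restricted to $U$. By~\eqref{e.reg},
\begin{equation}\label{e.norms}
\|w\|_{\rm op}\le\Lambda,\qquad\|w\|_{\rm HS}^2\le\Lambda N/d.
\end{equation}

Let $L\ge L_0(\Lambda)$ be a large integer, and assume $d\ge L^7$. For $1\le k\le\kappa+1$, set
\[
m_k=\beta(1+L^{-2})^{k-\kappa-1},\qquad h_k=\frac{L^3}{d\sqrt{m_k}},
\]
where $\kappa$ is a multiple of $L$ chosen so that $1/L\le m_1\le3/L$. Then
\begin{equation}\label{e.sums}
\sum_{k\ge1}m_k^{-1/2}\le CL^{5/2},\qquad\sum_{k\ge1}h_k\le\frac{L^6}d\le\frac1L .
\end{equation}

Let $\cQ$ be the cone of paths $q=(q_k)_{0\le k\le\kappa}$ in $\R^U$ with $0=q_{-1}\le q_0\le\dots\le q_\kappa$ coordinatewise. We use the inner product $(p,q)=\sum_k\mu_k\,p_k\cdot q_k$ and its norm $\|\cdot\|$. The weak field is the path $q^\circ$ given by $q^\circ_{k,i}=h_1+\dots+h_k$; in particular $q_0^\circ=0$.

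For $\theta\in[0,1]$ and $q\in\cQ$, let $\Psi(\theta,q)$ correspond to
\[
a_{0,e}=\theta w_e\ \ (e\in E_U),\qquad a_{0,e}=w_e\ \ (e\notin E_U),\qquad a_{k,\{i\}}=q_{k,i}-q_{k-1,i}\ \ (i\in U),
\]
with all other variances zero. Thus $\Psi(1,0)=\E F$. Put $\mathfrak h=\frac N2\sum_{k=1}^\kappa h_km_k$. This constant is not bounded in $\beta$, but it will cancel.

\begin{lemma}[Cost of the field]\label{l.cost}
We have $\Psi(1,q^\circ)\le\E F+\mathfrak h+CL^6N/d$.
\end{lemma}

\begin{proof}
Let $r_i=2\Lambda\sum_{j\in U}w_{ij}b_{ij}$. By~\eqref{e.energy}, $\sum_ir_i\le CN$. By Markov's inequality, the ball $\{j\in U:b_{ij}\le r_i\}$ has mass at least $1/(2\Lambda)$ for the weights $(w_{ij})_j$. It therefore has at least $d/(2\Lambda)$ points. Go through these balls in order of increasing radius, and keep each one that is disjoint from those already kept. We obtain a set $Z$ of at most $2\Lambda N/d$ centers and a map $\pi:U\to Z$ with $b_{i\pi(i)}\le2r_i$.

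For $\epsilon\in\{-1,1\}^Z$, define $F^\epsilon_k$ by replacing $\sigma_i$ with $\epsilon_{\pi(i)}\sigma_i\sigma_{\pi(i)}$ in the field terms. This replacement has no effect when $\sigma|_Z=\epsilon$, so $e^{\beta F_\kappa}\le\sum_\epsilon e^{\beta F_\kappa^\epsilon}$. An inequality $e^{mF_k}\le\sum_\epsilon e^{mF^\epsilon_k}$ stays true when $m>0$ is lowered. Lowering $m$ to $m_k$ and integrating, level by level, we get $e^{m_1F_0}\le\sum_\epsilon e^{m_1F_0^\epsilon}$. There is no field at level $0$, so $F_0^\epsilon$ does not depend on $\epsilon$. Hence $F_0\le F_0^\epsilon+|Z|\log2/m_1$.

Now bound $\E F_0^\epsilon$ by the tangent plane at zero field. Proposition~\ref{p.concave} and~\eqref{e.der} give
\[
\E F_0^\epsilon\le\E F+\frac12\sum_{k=1}^\kappa\sum_{i\in U}h_k\big(m_k+b_{i\pi(i)}\big).
\]
The result follows from~\eqref{e.sums}.
\end{proof}

\subsection{Approximate Hamilton--Jacobi equation}

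Define
\[
f(\theta,q)=\beta\theta\,w(E_U)+\beta\sum_iq_{\kappa,i}-2\Psi(\theta,q)+2\E F_{V\setminus U},
\]
where $F_{V\setminus U}$ is the free energy of the system restricted to $V\setminus U$. Let $f^\circ$ be defined in the same way after deleting the edges of $\partial U$. Put
\[
\xi(x)=\tfrac12x\cdot wx,\qquad\cH(p)=\sum_k\mu_k\xi(p_k).
\]
For either function, with $p_{k,i}=\rho_{k,\{i\}}$, formula~\eqref{e.der} reads
\[
\partial_\theta f=\sum_k\mu_k\sum_{e\in E_U}w_e\rho_{k,e},\qquad\nabla_qf=p\in\cQ .
\]

\begin{proposition}\label{p.hj}
Let $\theta\in(0,1]$ and $q\in q^\circ+\cQ$. With or without the edges of $\partial U$,
\[
\mathrm{Err}:=\sum_k\mu_k\Big|\sum_{e\in E_U}w_e\rho_{k,e}-\xi(p_k)\Big|\le\frac{CN}{\sqrt{L\theta}} .
\]
In particular, $|\partial_\theta f-\cH(\nabla_qf)|\le CN/\sqrt{L\theta}$, and the same holds for $f^\circ$.
\end{proposition}

\begin{proof}
Let $M_k$ and $S_k$ be the conditional mean and covariance of $(\sigma_i)_{i\in U}$ given $\cF_k$. Let $G_k$ be the Hessian of $F_k$ in an external field $x\in\R^U$. By~\eqref{e.hess}, $G_k\ge m_{k+1}S_k$. With $p_{\kappa+1,i}=1$, set
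\[
D_k=\sum_i(p_{k+1,i}-p_{k,i}),\qquad\chi=\sum_k\mu_k\sum_i(1-p_{k,i})=\sum_km_{k+1}D_k ,
\]
and $\eta_k=m_{k+1}D_k+NL^{-3}m_{k+1}^{-1/2}$. By~\eqref{e.sums}, $\sum_k\eta_k\le\chi+CN$.

\emph{Step 1.} We show that, for a random positive semi-definite matrix $B$ with $\|B\|_{\rm op}\le C$ and $\|B\|^2_{\rm HS}\le CN/d$,
\begin{equation}\label{e.trace}
\bE\tr(BG_k)\le C\eta_k .
\end{equation}
Write $m=m_{k+1}$ and $h=h_{k+1}$. For $k<\kappa$, let $\zeta$ be the field of level $k+1$. Before tilting, it has a diagonal covariance $\Sigma\ge hI$. The Cameron--Martin formula gives
\[
e^{mF_k(x)}=\E_{k+1}\exp\big(mF_{k+1}(0)+x\cdot\Sigma^{-1}\zeta-\tfrac12x\cdot\Sigma^{-1}x\big),
\]
and $\nabla_xF_k(x)$ is the mean of $M_{k+1}$ under the corresponding tilt. Differentiating both identities at $x=0$ yields
\[
\Cov(\Sigma^{-1}\zeta\mid\cF_k)=\Sigma^{-1}+mG_k,\qquad\Cov(M_{k+1},\Sigma^{-1}\zeta\mid\cF_k)=G_k .
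\]
Taking a Schur complement, we find $\Cov(M_{k+1}\mid\cF_k)\ge G_k(h^{-1}+mG_k)^{-1}G_k$. So the eigenvalues $\lambda$ of $G_k$ satisfy
\[
\bE\sum_\lambda\frac{\lambda^2}{h^{-1}+m\lambda}\le D_k .
\]
This also holds for $k=\kappa$, since $G_\kappa=\beta S_\kappa$. The eigenvalues above $1/(mh)$ thus have mean sum at most $2mD_k$. The others have mean sum of squares at most $2D_k/h$. Therefore
\[
\bE\tr(BG_k)\le CmD_k+C\big(ND_k/(dh)\big)^{1/2}\le C\eta_k .
\]

\emph{Step 2.} Let $Y_{k,i}=\sum_jw_{ij}M_{k,j}^2$. Expanding the square in $\rho_{k,e}$ gives
\begin{equation}\label{e.split}
2\sum_{e\in E_U}w_e\rho_{k,e}-2\xi(p_k)=\bE\tr(B_kS_k)+\sum_i\Cov(M_{k,i}^2,Y_{k,i}),
\end{equation}
where $B_k=\bE[\diag(\sigma)w\diag(\sigma)\mid\cF_k]+\diag(M_k)w\diag(M_k)$. By~\eqref{e.norms}, Step~1 applies to the matrix absolute value of $B_k$. Since $G_k\ge m_{k+1}S_k$ and $\mu_k\le L^{-2}m_{k+1}$ for $k\ge1$, we obtain
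\begin{equation}\label{e.first}
\sum_{k\ge1}\mu_k|\bE\tr(B_kS_k)|\le CL^{-2}(N+\chi).
\end{equation}

\emph{Step 3.} We show that
\begin{equation}\label{e.varY}
\sum_{k\ge1}\mu_k\sum_i\Var Y_{k,i}\le CL^{-1}(N+\chi).
\end{equation}
Split $\{1,\dots,\kappa\}$ into blocks $W$ of $L$ consecutive indices. Put $\mu_W=\sum_{k\in W}\mu_k$ and $\bar Y_i=\mu_W^{-1}\sum_{k\in W}\mu_kY_{k,i}$. For $k\in W$, we have $\mu_W\asymp m_k/L$ and $\mu_k/\mu_W\asymp1/L$. For $k,l\in W$, the martingale property gives
\[
\sum_i\bE(Y_{k,i}-Y_{l,i})^2\le4\Lambda^2\,\bE|M_k-M_l|^2\le C\sum_{k'\in W}D_{k'} .
\]
Hence
\begin{equation}\label{e.osc}
\sum_{k\in W}\mu_k\sum_i\bE(Y_{k,i}-\bar Y_i)^2\le CL^{-1}\sum_{k\in W}\eta_k .
\end{equation}

For $\tau\in\{-1,1\}^V$, the map $(z_{k,A},\sigma)\mapsto(\tau_Az_{k,A},\tau\sigma)$ preserves~\eqref{e.density}. A function of $z$ that is invariant under these maps is therefore independent of $\sigma$. This applies to $\bar Y_i$ and to $u_{k,i}\cdot G_ku_{k,i}$, where $u_{k,i}=(w_{ij}M_{k,j})_j$. Given $\sigma$, the vector $z$ has a density $e^{-\mathcal U}$ with $\nabla^2\mathcal U=I+\sum_k\mu_k\nabla_z^2F_k$. The joint convexity of $F_k$ in $(z,x)$ gives, for every direction $v$,
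\[
|v\cdot\nabla_zY_{k,i}|\le2\,(v\cdot\nabla_z^2F_k\,v)^{1/2}(u_{k,i}\cdot G_ku_{k,i})^{1/2}.
\]
By the Cauchy--Schwarz inequality,
\[
(v\cdot\nabla_z\bar Y_i)^2\le\frac4{\mu_W^2}\,(v\cdot\nabla^2\mathcal U\,v)\sum_{k\in W}\mu_k\,u_{k,i}\cdot G_ku_{k,i}.
\]
The Brascamp--Lieb inequality~\cite{BL} bounds the conditional variance of $\bar Y_i$ by the conditional mean of $\nabla\bar Y_i\cdot(\nabla^2\mathcal U)^{-1}\nabla\bar Y_i$. Removing the conditioning by the independence above, we get
\[
\mu_W\sum_i\Var\bar Y_i\le\frac4{\mu_W}\sum_{k\in W}\mu_k\,\bE\tr\big(\diag(M_k)w^2\diag(M_k)G_k\big)\le\frac CL\sum_{k\in W}\eta_k ,
\]
where we used~\eqref{e.trace}. Together with~\eqref{e.osc}, this proves~\eqref{e.varY}.

\emph{Step 4.} We have $\Var M_{k,i}^2\le1-p_{k,i}$. By~\eqref{e.varY}, the last sum in~\eqref{e.split} contributes at most $C(\chi(N+\chi)/L)^{1/2}$ over $k\ge1$. The level $k=0$ contributes at most $Cm_1N$ to $\mathrm{Err}$. With~\eqref{e.first}, this gives
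\[
\mathrm{Err}\le CL^{-1/2}(N+\chi).
\]
It remains to bound $\chi$. With $H_{E_U}$ built from the variables of level $0$,
\[
\sum_k\mu_k\sum_{e\in E_U}w_e(1-\rho_{k,e})=2\partial_\theta\Psi=\theta^{-1/2}\bE H_{E_U}(\sigma)\le\theta^{-1/2}\E\max H_{E_U}\le CN\theta^{-1/2}.
\]
Since $1-xy\ge1-(x+y)/2$ on $[0,1]^2$, the lower bound in~\eqref{e.reg} gives $\chi/(2\Lambda)\le CN\theta^{-1/2}+\mathrm{Err}$. For $L\ge L_0$, it follows that $\chi\le CN\theta^{-1/2}$.
\end{proof}

\subsection{Initial condition}

We have $f^\circ(0,q)=\psi(q):=\sum_i\psi_1(q_{\cdot,i})$, where $\psi_1$ is the function associated with one spin. For a scalar path $q$, let $m(r)=m_k$ on $[q_{k-1},q_k)$, and let $\Phi$ solve the Parisi equation
\begin{equation}\label{e.parisi}
\partial_r\Phi+\tfrac12\big(\Phi''+m(r)\Phi'^2\big)=0,\qquad\Phi(q_\kappa,x)=\beta^{-1}\log(2\cosh\beta x).
\end{equation}
Primes denote derivatives in $x$. Then $\psi_1(q)=\beta q_\kappa-2\Phi(0,0)$. The function $\Phi(r,\cdot)$ is even, convex and $1$-Lipschitz, and all its derivatives are bounded. Under~\eqref{e.density}, the field accumulated up to level $k$ has the law of $\mathsf X_{q_k}$, where
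\[
d\mathsf X_r=m(r)\Phi'(r,\mathsf X_r)\,dr+dB_r,\qquad\mathsf X_0=0 .
\]
Moreover, $\Phi'(r,\mathsf X_r)$ is a martingale, and $p=\nabla\psi_1(q)$ is given by $p_k=\E\Phi'(q_k,\mathsf X_{q_k})^2$.

The next lemma is where $\pm1$ spins differ from spherical ones.

\begin{lemma}\label{l.fourth}
Let $\beta\ge1$ and $q_\kappa\le\bar q$. For every increasing step function $m$ with values in $[0,\beta]$, the solution of~\eqref{e.parisi} satisfies $-\Phi''''(0,0)\ge c(\bar q)>0$.
\end{lemma}

\begin{proof}
Take $m$ right-continuous with $m(q_\kappa)=\beta$, and put $y=-\Phi'''$. We first check that
\begin{equation}\label{e.signs}
\Phi''\ge m(r)(1-\Phi'^2),\qquad y\ge2m(r)\Phi'\Phi''\ge0,\qquad\forall x\ge0 .
\end{equation}
With $W=\Phi''+m\Phi'^2$, these say that $W\ge m$ and $W'\le0$. They hold at the terminal time, where $W=\beta$. On an interval where $m$ is constant, $W$ solves $\partial_rW+\frac12W''+m\Phi'W'=0$. The odd function $W'$ also solves a linear parabolic equation with bounded coefficients. So the maximum principle, on the line for $W$ and on the half-line for $W'$, carries both inequalities backward in time. They are also preserved when $m$ is lowered. This proves~\eqref{e.signs}.

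Let $r_1=\min\{r:m(r)\ge1\}$ and $u=\Phi'(r_1,\cdot)$. On $\R_+$, the function $u$ is concave, $u\ge\tanh$, and $y(r_1,\cdot)\ge2uu'$. If $r_1=0$, then $y'(0,0)\ge2u'(0)^2\ge2$, and we are done.

Assume $r_1>0$. Since $\partial_ry+\frac12y''+m\Phi'y'=-3m\Phi''y\le0$ on $\R_+$, we have, for $x>0$,
\[
y(0,x)\ge\E_x\big[y(r_1,\mathsf X_{r_1});\ \mathsf X>0\text{ on }[0,r_1]\big].
\]
The density of the law of $\mathsf X$ on $[0,r_1]$ with respect to Brownian motion is
\[
\exp\int_{[0,r_1)}\big(\Phi(r_1,B_{r_1})-\Phi(r,B_r)\big)\,dm(r),
\]
where $m(0^-)=0$ and $dm$ has mass at most $1$. For $r\le r_1$, we have $\Phi(r,\cdot)\le\Phi(r_1,\cdot)+\log\E_0e^{|B_{\bar q}|}$. So on positive paths the density is at least $c\exp(-\sup B)$.

Divide by $x$ and let $x\downarrow0$. By the $h$-transform and Fatou's lemma, with $\mathsf R$ the norm of a three-dimensional Brownian motion started at $0$,
\[
-\Phi''''(0,0)\ge c\,\E\Big[e^{-\sup_{[0,r_1]}\mathsf R}\ \frac{y(r_1,\mathsf R_{r_1})}{\mathsf R_{r_1}}\Big]\ge\frac c{x_1^3}\int_0^{x_1}x\,y(r_1,x)\,dx,\qquad x_1=\sqrt{r_1}.
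\]
In the second step we conditioned on an endpoint of norm at most $x_1$ and applied Jensen's inequality to the Brownian bridge.

The last integral equals $u(x_1)-x_1u'(x_1)$. If $x_1u'(x_1)\le u(x_1)/2$, it is at least $\frac12\tanh x_1\ge cx_1^3$. Otherwise, concavity gives $u'\ge\tanh(x_1)/(2x_1)\ge c$ on $[0,x_1]$. Then $y(r_1,x)\ge cx$ there, and the integral is again at least $cx_1^3$.
\end{proof}

The following is a quantitative form of the convexity used in~\cite{AC} to show that $0$ lies in the support of the Parisi measure.

\begin{lemma}[Truncating the lowest levels]\label{l.trunc}
Let $q$ be a scalar path with $q_\kappa\le\bar q$. Let $1\le k_*\le\kappa$ with $m_*:=m_{k_*}\le1$. Set $\tilde q_k=q_k\one_{k\ge k_*}$, $p=\nabla\psi_1(q)$ and $\tilde p=\nabla\psi_1(\tilde q)$. Then $\tilde p_k=0$ for $k<k_*$ and, with constants depending only on $\bar q$,
\begin{gather}
\sum_{k\ge k_*}\mu_k(p_k-\tilde p_k)^2\le Cm_*^2,\label{e.tr1}\\
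\psi_1(\tilde q)-\psi_1(q)+\frac12\sum_{k<k_*}\mu_kp_kq_k\ge c\sum_{k<k_*}\mu_kq_k^4-Cm_*^2.\label{e.tr2}
\end{gather}
\end{lemma}

\begin{proof}
The first claim holds because $\Phi$ is even. Let $T=q_{k_*-1}$, which we may assume positive. For $\lambda\in[0,1]$, let $q^\lambda=\tilde q+\lambda(q-\tilde q)$. The solutions of~\eqref{e.parisi} for these paths agree from time $T$ on; call $\varphi$ their value at time $T$. Before time $T$, the drift of $\mathsf X$ is at most $m_*$ in absolute value. Its Girsanov density on any subinterval of $[0,T]$ is therefore within $Cm_*\sqrt T$ of $1$ in $L^2$.

For $k\ge k_*$, let $u_k(x)=\E[1-\Phi'(q_k,\mathsf X_{q_k})^2\mid\mathsf X_T=x]\in[0,1]$. The Cauchy--Schwarz inequality gives $(p_k-\tilde p_k)^2\le Cm_*^2T\,\E u_k(B_T)$. By~\eqref{e.hess}, $\sum_{k\ge k_*}\mu_ku_k\le\varphi''$. Also, $\E\varphi''(B_T)=\E[B_T\varphi'(B_T)]/T\le T^{-1/2}$. This proves~\eqref{e.tr1}.

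For $r\le T$, the Hermite expansion of the odd function $\varphi'$ gives
\[
\Gamma(r):=\E\big(\E[\varphi'(B_T)\mid B_r]^2\big)=\sum_{j\text{ odd}}\big(\E\varphi^{(j+1)}(B_T)\big)^2\frac{r^j}{j!}.
\]
The density bound shows that $(\nabla\psi_1(q^\lambda))_k=\Gamma(\lambda q_k)+O(m_*)$ for $k<k_*$. We integrate in $\lambda$ and use $\sum_{k<k_*}\mu_k=m_*$. Up to $O(m_*^2)$, the left side of~\eqref{e.tr2} equals
\[
\sum_{k<k_*}\mu_k\Big(\frac{q_k\Gamma(q_k)}2-\int_0^{q_k}\Gamma\Big)\ge\frac{(\E\varphi''''(B_T))^2}{24}\sum_{k<k_*}\mu_kq_k^4 .
\]
Finally, $\E\varphi''''(B_T)$ is the fourth derivative at $(0,0)$ of the solution of~\eqref{e.parisi} with $m$ replaced by $0$ on $[0,T)$. Lemma~\ref{l.fourth} bounds it away from zero.
\end{proof}

\section{Approximate critical points and the main estimate}\label{s.critical}

\begin{proposition}[Main estimate]\label{p.key}
Let $w$ be $(\Lambda,d)$-regular on $U$, let $N=|U|$, and let $L\ge1$ be an integer with $\E\max H_{\partial U}\le NL^{-1/2}$. There are numbers $(\delta_e)_{e\in E_U}$ in $[0,1]$, invariant under the permutations of $V$ that preserve $w$ and $U$, such that
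\begin{equation}\label{e.key1}
\sum_{e\in E_U}w_e\delta_e\le CNL^{-1/32}
\end{equation}
and, for every profile $t$ supported on $E_U$,
\begin{equation}\label{e.key2}
\sum_ew_et_eQ_e(t)\le\sum_ew_et_e\delta_e+CL^7N/d .
\end{equation}
\end{proposition}

If $L<L_0$, we can take $\delta\equiv1$. If $d<L^7$, we can take $\delta\equiv0$. So we assume that we are in the setting of Section~\ref{s.field}. From now on, $p=\nabla_qf(1,q^\circ)$, and we define $\delta_e=\rho_{0,e}$ at the same point. These numbers have the stated invariance.

Consider the Hamilton--Jacobi functional of~\cite{CM,Chen}, here with one species per site:
\[
\cJ(q,p')=\psi(q)+(p',q^\circ-q)+\cH(p').
\]

\begin{lemma}[Near optimality]\label{l.near}
For all $q,\tilde q\in\cQ$, with $\tilde p=\nabla\psi(\tilde q)$,
\[
\cJ(\tilde q,\tilde p)\le\cJ(q,p)+CNL^{-1/2}.
\]
\end{lemma}

\begin{proof}
Evaluate the tangent plane of $\Psi$ at $(1,q^\circ)$ at the point where $\theta=0$, the path is $q$, and the edges of $\partial U$ are deleted. By~\eqref{e.der}, the derivatives in the variances of these edges are nonnegative, so their contribution can be dropped. With Proposition~\ref{p.hj}, we get
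\[
f(1,q^\circ)\le\psi(q)+(p,q^\circ-q)+\partial_\theta f(1,q^\circ)\le\cJ(q,p)+CNL^{-1/2}.
\]
Also $f^\circ\le f+2\E\max H_{\partial U}$. It remains to bound $f^\circ(1,q^\circ)$ from below.

For $\varepsilon>0$ and $(\theta,y)\in[0,1]\times(q^\circ+\cQ)$, set
\[
\Theta(\theta,y)=f^\circ(\theta,y)-\psi(\tilde q)-(\tilde p,y-\tilde q)-\theta\cH(\tilde p)+C_1N\sqrt{\theta/L}+\varepsilon\sum_iy_{\kappa,i}.
\]
The convexity of $\psi$ gives $\Theta(0,\cdot)\ge0$. Since $f^\circ$ increases with $\theta$, it also shows that $\Theta$ is coercive, so $\Theta$ has a minimizer. Suppose that $\theta>0$ there, and let $p'=\nabla_qf^\circ$ at that point. Then
\[
\partial_\theta\Theta\le0,\qquad(p'-\tilde p,v)\ge-\varepsilon\sum_iv_{\kappa,i},\quad\forall v\in\cQ .
\]
The choice $v=w(p'+\tilde p)/2$ gives $\cH(p')\ge\cH(\tilde p)-\varepsilon\Lambda N$. By Proposition~\ref{p.hj},
\[
\partial_\theta\Theta\ge\frac{(C_1/2-C)N}{\sqrt{L\theta}}-\varepsilon\Lambda N,
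\]
which is positive for $C_1=2C+2$ and small $\varepsilon$. This contradiction shows that $\Theta\ge0$. Letting $\varepsilon\to0$ gives $f^\circ(1,q^\circ)\ge\cJ(\tilde q,\tilde p)-C_1NL^{-1/2}$.
\end{proof}

Put $q^\sharp=q^\circ+wp$, so that $0\le q^\sharp\le\Lambda+1$. Since $\cH$ is quadratic, Lemma~\ref{l.near} says that
\begin{equation}\label{e.near}
\psi(\tilde q)-\psi(q)+(q^\sharp-q,\tilde p-p)+\cH(\tilde p-p)\le CNL^{-1/2}\quad\text{whenever }(\tilde p,\tilde q-q)=0 .
\end{equation}
A critical point of $\cJ$ would satisfy $p=\nabla\psi(q^\sharp)$. We obtain an approximate version by a proximal step in the spirit of~\cite{BR}. This avoids smoothness bounds on $\psi$, which could depend on $\beta$.

\begin{lemma}[Approximate critical point]\label{l.prox}
There is $\hat q\in\cQ$ with $\hat q\le2\Lambda+1$ such that $\hat p=\nabla\psi(\hat q)$ satisfies
\[
\|\hat p-p\|^2+\|\hat q-q^\sharp\|^2\le CNL^{-1/2}.
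\]
\end{lemma}

\begin{proof}
Let $\hat q$ minimize $\psi(q)-(p,q)+\|q-q^\sharp\|^2/(2\Lambda)$ over $\cQ$. Then
\[
\big(\Lambda(\hat p-p)+\hat q-q^\sharp,\,v\big)\ge0
\]
for every $v$ such that $\hat q+\varepsilon v\in\cQ$ for small $\varepsilon>0$.

At each site, an increment of $\hat p$ vanishes whenever the corresponding increment of $\hat q$ does; at level $0$ this follows from evenness. So $v=p-\hat p$ is allowed, and it gives $\Lambda\|\hat p-p\|^2\le(q^\sharp-\hat q,\hat p-p)$. Apply~\eqref{e.near} with $q=\tilde q=\hat q$, and use $|\cH|\le\frac\Lambda2\|\cdot\|^2$. We obtain $\|\hat p-p\|^2\le CNL^{-1/2}$. The choice $v=q^\sharp-\hat q$ gives $\|\hat q-q^\sharp\|\le\Lambda\|\hat p-p\|$.

Finally, if $\hat q_{\kappa,i}>0$, take for $v$ minus the indicator of the pairs $(k,i)$ with $\hat q_{k,i}=\hat q_{\kappa,i}$. Since $\hat p-p\ge-1$, this gives $\hat q_{\kappa,i}\le\max_kq^\sharp_{k,i}+\Lambda$.
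\end{proof}

\begin{proof}[Proof of Proposition~\ref{p.key}]
Choose $k_*$ with $L^{-1/8}\le m_*=m_{k_*}\le2L^{-1/8}$. Apply~\eqref{e.near} with $q=\hat q$ and $\tilde q_k=\hat q_k\one_{k\ge k_*}$. This is allowed because $\tilde p_k=0$ for $k<k_*$. Put $\Xi=\sum_{k<k_*}\mu_k\xi(p_k)$. By Lemma~\ref{l.prox} and~\eqref{e.tr1}, we have $\|\tilde p-p\|^2\le CN$ and
\[
|(q^\sharp-\hat q,\tilde p-p)|\le CNm_*^2,\qquad\cH(\tilde p-p)\ge\Xi-CNm_*^2 .
\]
Since $2\xi(p_k)=p_k\cdot(q_k^\sharp-q^\circ_k)$, Lemma~\ref{l.prox} and~\eqref{e.sums} also give
\begin{equation}\label{e.Xi}
\Big|\Xi-\frac12\sum_{k<k_*}\mu_k\,\hat p_k\cdot\hat q_k\Big|\le CNm_*^2 .
\end{equation}
We insert these bounds in~\eqref{e.near} and use~\eqref{e.tr2} at each site. This yields
\[
\sum_{k<k_*}\mu_k\sum_i\hat q_{k,i}^4\le CNm_*^2 .
\]
By H\"older's inequality and~\eqref{e.Xi}, $\Xi\le CNm_*^{5/4}$. As $\rho_{k,e}$ increases with $k$, Proposition~\ref{p.hj} gives
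\[
m_*\sum_{e\in E_U}w_e\delta_e\le\Xi+CNL^{-1/2}\le CNm_*^{5/4},
\]
which is~\eqref{e.key1}.

To prove~\eqref{e.key2}, let $\Psi_t(q)$ be obtained from $\Psi(1,q)$ by moving variance $w_et_e$ from level $0$ to level $1$ on each edge $e$. By concavity,~\eqref{e.der} and Lemma~\ref{l.cost},
\[
\Psi_t(q^\circ)\le\Psi(1,q^\circ)+\frac{m_1}2\sum_ew_et_e\delta_e\le\E F+\mathfrak h+\frac{CL^6N}d+\frac{m_1}2\sum_ew_et_e\delta_e .
\]
On the other hand,~\eqref{e.der} gives $\partial\Psi/\partial a_{k,A}\ge m_k/2$. With Lemma~\ref{l.exp}, this implies
\[
\Psi_t(q^\circ)\ge\Psi_t(0)+\mathfrak h\ge\E F+\mathfrak h+\frac{m_1}2\sum_ew_et_eQ_e(t).
\]
Comparing the two displays and using $m_1\ge1/L$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t.graph}]
We may assume $td\ge1$. Proposition~\ref{p.key} with $U=V$ bounds the left side by $CL^{-1/32}+CL^7/(td)$. Take $L=\lceil(td)^{32/225}\rceil$.
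\end{proof}

\section{Results for multi-species models}\label{s.species}

Consider a multi-species model with parameters $(\Lambda,n)$. For $s\sim s'$, the \emph{class} $\cC_{ss'}$ is the set of edges between $I_s$ and $I_{s'}$. It has total weight of order $n$ and covers $O(n)$ sites. By symmetry, $b_e$ is constant on it. So~\eqref{e.energy} and the triangle inequality give
\begin{equation}\label{e.b}
b_{ij}\le C\quad\text{if $\{i,j\}$ is an edge, or if $i$ and $j$ belong to the same species.}
\end{equation}
Here and in Section~\ref{s.spread}, constants depend only on $\Lambda$, and not on $|\sS|$.

\subsection{Spreading}\label{s.spread}

Proposition~\ref{p.key} controls only the edges that carry noise. We first extend this control to their class.

\begin{lemma}[From an edge to its class]\label{l.class}
Let $E$ be any set of edges and let $\eta\in(0,1]$. If $e$ and $e'$ are in the same class, then $Q_{e'}(\eta\one_E)\le Q_e(\eta\one_E)+C\sqrt\eta$.
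\end{lemma}

\begin{proof}
Let $E'$ be the set of edges meeting $e\cup e'$, so that $w(E')\le C$. There is a species-preserving permutation that maps $e$ to $e'$ and fixes all sites outside $e\cup e'$. It preserves $E\cup E'$. By Lemma~\ref{l.stab} and~\eqref{e.b},
\[
Q_{e'}(\eta\one_E)-C\sqrt\eta\le Q_{e'}(\eta\one_{E\cup E'})=Q_e(\eta\one_{E\cup E'})\le Q_e(\eta\one_E).\qedhere
\]
\end{proof}

For $s\ne s'$, the average of $Q_e(t)$ over $\cC_{ss'}$ is $\E\la R_sR_{s'}\ra_t$. This could be small through a cancellation of signs, or because only one factor is small. The next lemma rules out both possibilities.

\begin{lemma}[From a class to its species]\label{l.spread}
Let $t$ be a profile with $t\le\frac12$, let $s\sim s'$, and let $\varepsilon\ge1/n$. If the average of $Q_e(t)$ over $\cC_{ss'}$ is at most $\varepsilon$, then
\[
\E\la R_s^2\ra_t+\E\la R_{s'}^2\ra_t\le C\varepsilon^{1/6}.
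\]
\end{lemma}

\begin{proof}
We may assume $\varepsilon\le1$, and by symmetry it is enough to treat $s'$. Choose $v\in I_s$ such that the average of $Q_{vj}(t)$ over $j\in J:=I_{s'}\setminus\{v\}$ is at most $\varepsilon$. Call the set of edges containing $v$ the \emph{star}. Let $x(\sigma)=(\sqrt{w_{vj}}\sigma_v\sigma_j)_{j\in J}$, and let $\nabla_J$ be the gradient in $(g_{vj})_{j\in J}$. Then $|x|\asymp1$ and
\begin{equation}\label{e.xx}
\la xx^\intercal\ra=\nabla_JF\,(\nabla_JF)^\intercal+\beta^{-1}\nabla_J^2F .
\end{equation}

Put $\eta=\varepsilon^{1/3}/2$. Define $t'$ by $1-t'_e=(1-\eta)(1-t_e)$ on the star, and $t'=t$ elsewhere. We apply~\eqref{e.hermite} to the derivatives of each $\partial_{vj}F$. Since $1-t'\ge\frac14$ and $k(1-\eta)^k\le1/\eta$ for all $k\ge0$, we get
\begin{equation}\label{e.smallhess}
\E\|T_{t'}\nabla_J^2F\|_{\rm HS}^2\le\frac4\eta\sum_{j\in J}w_{vj}Q_{vj}(t)\le C\varepsilon^{2/3}.
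\end{equation}

Build $g^1$ and $g^2$ with the profile $t'$. Draw $\sigma'$ from the Gibbs measure of $g^2$, and set $y=x(\sigma')$, extended by zero to the rest of the star. We use a rotation in the manner of Maurey and Pisier~\cite{Pis}. Rotate $g^0$ and $\hat g^1$ on the star by the angle $\theta$, each with its own independent partner as in the proof of Lemma~\ref{l.stab}. Let $g^1(\theta)$ be the resulting couplings. The vector $y$ is kept fixed.

Since $\hat g^1(\theta)$ is standard Gaussian and independent of $(y,g^0(\theta))$,~\eqref{e.smallhess} gives
\begin{equation}\label{e.yy}
\E\big[y\cdot\nabla^2F(g^1(\theta))\,y\big]=\E\big[y\cdot(T_{t'}\nabla_J^2F)(g^0(\theta))\,y\big]\le C\varepsilon^{1/3}.
\end{equation}
Since $\dot g^1(\theta)$ is standard Gaussian on the star and independent of $g^1(\theta)$,
\begin{equation}\label{e.gg}
\E\big[\dot g^1(\theta)\cdot\nabla^2F(g^1(\theta))\,\dot g^1(\theta)\big]=\sum_{e\ni v}w_eb_e\le C .
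\end{equation}
Flipping $\sigma_v$ shows that $F$ is even in the couplings of the star. Hence $\nabla_JF(g^1(\pi))=-\nabla_JF(g^1)$. As $\nabla^2F$ is positive semi-definite, the Cauchy--Schwarz inequality with~\eqref{e.yy} and~\eqref{e.gg} gives
\[
2\,\E|y\cdot\nabla_JF(g^1)|\le\int_0^\pi\E\big|y\cdot\nabla^2F(g^1(\theta))\,\dot g^1(\theta)\big|\,d\theta\le C\varepsilon^{1/6}.
\]
Now~\eqref{e.xx}, the bound~\eqref{e.yy} at $\theta=0$, and $\beta\ge1$ yield $\E\la(x(\sigma)\cdot x(\sigma'))^2\ra_{t'}\le C\varepsilon^{1/6}$. Up to a factor of order one, $|x(\sigma)\cdot x(\sigma')|$ is the absolute overlap on $J$, which differs from $|R_{s'}|$ by $O(1/n)$. By Lemma~\ref{l.stab} and~\eqref{e.b}, returning from $t'$ to $t$ costs at most $C\sqrt\eta\le C\varepsilon^{1/6}$.
\end{proof}

\begin{corollary}\label{c.iterate}
Under the assumptions of Lemma~\ref{l.spread}, every species $s''$ at distance $r$ from $s$ satisfies $\E\la R_{s''}^2\ra_t\le C\varepsilon^{12^{-r}/6}$, with $C$ independent of $r$.
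\end{corollary}

\begin{proof}
For $s_1\sim s_2$, the average of $Q_e(t)$ over $\cC_{s_1s_2}$ is at most $2(\E\la R_{s_1}^2\ra_t)^{1/2}$. By Lemma~\ref{l.spread}, each step along a path in $\sS$ therefore replaces $\varepsilon$ by $C\varepsilon^{1/12}$. The accumulated constant is at most $C^{1+1/12+\cdots}\le C^2$.
\end{proof}

\subsection{Proofs of the main results}

We first combine the above with the main estimate. Let $U$ be a union of species that satisfies the assumptions of Proposition~\ref{p.key} with $d\asymp n$. Let $\cC\subseteq E_U$ be a class. Then $\delta_e$ takes a constant value $\delta_\cC$ on $\cC$. Let $E_0\subseteq\cC$ have at least $cKn$ edges, and put $\eta=L^{-1/16}/2$. By~\eqref{e.key2} with $t=\eta\one_{E_0}$ and Lemma~\ref{l.class},
\begin{equation}\label{e.start}
\max_{e\in\cC}Q_e(\eta\one_{E_0})\le\delta_\cC+\frac{CL^7|U|}{\eta Kn}+CL^{-1/32}.
\end{equation}

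\begin{proof}[Proof of Theorem~\ref{t.main}]
The first inequality in~\eqref{e.main} follows from Lemma~\ref{l.stab} with $\eta=1$, and~\eqref{e.b}.

For the second, assume $K\ge1$. There is a class $\cC$ for which $E_0=E\cap\cC$ has at least $Kn/|\sS|^2$ edges. Take $U=V$ and $L=\lceil K^{1/8}\rceil$. Since $|V|\le Cn$,~\eqref{e.key1} gives $\delta_\cC\le CL^{-1/32}$. So the right side of~\eqref{e.start} is at most $\varepsilon=CK^{-1/256}$. We may assume $\varepsilon\ge1/n$, because $K\le Cn$. Corollary~\ref{c.iterate} and connectedness give the bound for the profile $\eta\one_{E_0}$, and monotonicity gives it for $\one_E$.

Now let $\beta=\infty$. The ground state is almost surely unique up to a global sign, so $\E\la R_s^2\ra_\emptyset=1$. To prove~\eqref{e.lower}, take a site $v$ in a species adjacent to $s$, and let $R_J$ be the overlap on $J=I_s\setminus\{v\}$. By monotonicity, we may add to $E$ the edges between $v$ and $J$. As all $Q_A$ are nonnegative, it is enough to bound $\E\la R_J^2\ra_E$ from below.

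Let $\sigma^1,\dots,\sigma^k$ be the ground states for $k$ independent resamplings of $E$. Define the nonnegative variables
\[
\gamma_a=\max H_{E^c}-H_{E^c}(\sigma^a),\qquad\gamma=\E[F\mid(g_e)_{e\notin E}]-\max H_{E^c}.
\]
Letting $\beta\to\infty$ in~\eqref{e.energy} and~\eqref{e.b}, we have
\[
\E\gamma+\E\gamma_a=\E\la H_E\ra\le W:=C(1+K).
\]
Suppose that $\E\la R_J^2\ra_E\le1/(8k^2)$. By Markov's inequality, with probability at least $\frac12$, all pairs of the $\sigma^a$ have $|R_J|\le\frac12$ and at least $k/2$ of them have $\gamma_a\le8W$. On this event, because of the edges at $v$, these configurations are separated by a constant in the canonical metric of $H_E$. Sudakov's minoration for a fresh copy of $H_E$ then gives $\gamma\ge c\sqrt{\log(k/2)}-8W$. Hence $c\sqrt{\log(k/2)}\le10W$. This is false for $k=\lceil\exp(C'(1+K)^2)\rceil$ with $C'$ large, which proves~\eqref{e.lower}.
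\end{proof}

\begin{proof}[Proof of Corollary~\ref{c.size}]
For the first part, let $E$ be the set of edges meeting $B$, so that $|E|\ge|B|n/4$. Conditioning on the other couplings and using the Cauchy--Schwarz inequality, we get
\[
\E\la R_s(\sigma,\tau)^2\ra\le\frac1{|I_s|^2}\sum_{i,j\in I_s}\big\|T_{\one_E}\la\sigma_i\sigma_j\ra\big\|_2\le\big(\E\la R_s^2\ra_E\big)^{1/2}.
\]
Theorem~\ref{t.main} applies to the right side.

For the second part, resample a set $E$ of $Kn$ couplings and let $\sigma'$ be the new ground state. It is independent of the original couplings on $E$, and $H_{E^c}(\sigma')$ has the same law as $H_{E^c}(\sigma)$. Hence $\E[H(\sigma)-H(\sigma')]=\E H_E(\sigma)\le CK$. Take $K$ to be a large power of $1/\varepsilon$, rounded to an integer, and apply Markov's inequality to this bound and to~\eqref{e.main}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t.lattice}]
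Here $\Lambda=2D+1$. We may assume $K\ge1$, and necessarily $K\le Cn$. There is a class $\cC=\cC_{0s'}$ for which $E_0=E\cap\cC$ has at least $Kn/(2D+1)$ edges. Put $L=\lceil K^{1/(8+D)}\rceil$ and $b=\lceil C_2\sqrt L\rceil$, with $C_2\ge2$.

If $b\ge\ell$, take $U=V$. Otherwise, let $U$ be the union of the species in a box of side $b$. Then~\eqref{e.energy} gives $\E\max H_{\partial U}\le Cnb^{D-1}\le|U|L^{-1/2}$ for $C_2$ large. In both cases, $w$ is $(\Lambda,n)$-regular on $U$, Proposition~\ref{p.key} applies, and $|U|/n\le CL^{D/2}$.

The set $E_U$ contains at least $|U|/(2n)$ translates of $\cC$, each of weight at least $n/4$. By~\eqref{e.key1}, one of them has $\delta\le CL^{-1/32}$. The model is translation invariant, so we may translate $U$ to make this class $\cC$ itself. The right side of~\eqref{e.start} is then at most $CL^{-1/32}$. Corollary~\ref{c.iterate} and monotonicity in the noise complete the proof.
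\end{proof}

\end{document}
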